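\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\mb}{\mathbf}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Sx}{\mathbf{S}_{\mathbf{x}}}
\newcommand{\Sy}{\mathbf{S}_{\mathbf{y}}}
\newcommand{\Sv}{\mathbf{S}_{\mathbf{v}}}
\newcommand{\hS}{\hat{\mathbf{S}}_{\mathbf{y}}}
\newcommand{\hC}{\hat{\mathbf{C}}_{\mathbf{y}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Xib}{\boldsymbol{\Xi}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\omb}{\boldsymbol{\omega}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\VN}{\mathcal{V}_N}
\newcommand{\erm}{\mathrm{e}}
\newcommand{\irm}{\mathrm{i}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\asto}{\xrightarrow[N\to\infty]{a.s.}}
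\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{On the Wishart approximation of the spectral coherence matrix:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the main result of Rosuel, Vallet,
Loubaton and Mestre on the frequency domain detection of high dimensional time series. It states
that the Spectral Coherence Matrix (SCM) of a weak filtered signal in Gaussian colored noise is
close in operator norm to a correlated Wishart matrix, uniformly over the Fourier frequencies, and
that the test built on its largest eigenvalue is consistent. The proof rests on one identity, valid
in every dimension: a block of neighbouring Fourier transforms of a Gaussian series equals a matrix
with i.i.d.\ Gaussian columns, plus a small multiple of the sum of two standard Gaussian matrices.
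Signal and noise need no separate treatment, and the only probability estimate used is the Chernoff
bound for a Gamma variable.
\end{abstract}

\noindent\textbf{Keywords:} Spectral coherence, Signal detection, Fej\'er kernel, Wishart matrices

\section{Introduction}

Deciding whether a sensor array receives a weak common signal, when each sensor adds its own noise
of unknown spectrum, is a basic problem for uncalibrated arrays, see e.g.\ \cite{Ramirez}. Rosuel,
Vallet, Loubaton and Mestre \cite{RVLM20} studied it when the number $M$ of sensors is comparable
to the smoothing span $B$ of the periodogram, and both are small compared to the sample size $N$.
Their main result \cite[Cor.~1]{RVLM20} approximates the SCM in operator norm by a spiked Wishart
matrix at all Fourier frequencies at once. They deduce from it that a largest eigenvalue test is
consistent \cite[Th.~3]{RVLM20}.

The proofs are omitted in \cite{RVLM20} and are given in the journal version \cite{RVLM21}, in four
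parts. The noise is handled by a theorem of Loubaton and Rosuel \cite[Sec.~3]{LR}, who estimate the
covariances of the Fourier transforms entry by entry following \cite{Brillinger}, whiten each sensor
separately, and bound the error by the Hanson--Wright inequality and a net argument. This uses the
independence of the sensors, so the signal needs a second argument \cite[App.~B]{RVLM21}. The two
approximations are then merged \cite[App.~D]{RVLM21}. Finally, the test is analysed with the spiked
model theorem of Baik and Silverstein \cite{BS}.

Among later works, \cite{LRV} refines the pure noise case by means of Bartlett's factorization, under
stronger memory conditions. Deitmar \cite{Deitmar} allows dependent components and controls the error
by a trace moment expansion over Wick pairings. His approximation is stated for empirical eigenvalue
distributions, which do not detect a single outlier.

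The purpose of this paper is to replace the first three parts above by a single identity
(Theorem~\ref{th:identity}), and the fourth by one test vector. We keep from \cite{LR} the idea of
whitening by the square root of a covariance matrix, but we whiten the whole block of Fourier
transforms at once. The covariance of this block is the average of the spectral density against a
positive matrix kernel, so Fej\'er's classical argument controls it in operator norm, with no
dependence on $M$. The whitening error is then a small Hermitian matrix applied to a standard Gaussian
vector. Since a Hermitian contraction is the mean of two unitary matrices, this error is a small
multiple of a sum of two standard Gaussian matrices, and it needs no concentration argument of its own.

In this way we prove Theorems 1, 2 and 3 and Corollary 1 of \cite{RVLM20} under their original
assumptions. The individual tools are classical, and the contribution is their combination. The
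decomposition into two unitaries is a textbook device of operator algebras, and the square root
inequality below can be found in \cite[Ch.~X]{Bhatia}. The bidiagonal form of a Gaussian matrix goes
back to \cite{Trotter,Silverstein,DE}. It was used to locate the edges of the spectrum in
\cite{Silverstein}, and to study a rank one spike in \cite{BV}. Each of these facts is reproved in a
few lines where it is needed.

\medskip
\emph{General notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the
order on Hermitian matrices, and $\lambda_1$ for the largest eigenvalue. The matrix $\diag(\mb A)$ is
the diagonal part of $\mb A$, and $\vect(\mb A)$ stacks the columns of $\mb A$, so that
$\vect(\mb A\X)=(\I\otimes\mb A)\vect(\X)$. The first coordinate vector is $\mb e_1$. A random vector
or matrix is called \emph{standard} if its entries are i.i.d.\ $\mathcal N_{\mathbb C}(0,1)$. This
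property is preserved by deterministic unitary maps. The squared norm of a standard vector of
$\mathbb C^d$ has the law $\mathrm{Gamma}(d)$. All Gaussian variables are centered and circular.

\section{Model and assumptions}

In this section, we recall the setting of \cite{RVLM20}. The observation is the $M$-dimensional series
\[
\mb y_n=\mb u_n+\mb v_n,\qquad \mb u_n=\sum_{k\ge0}\Hb_k\eps_{n-k},
\]
where the $\Hb_k$ are $M\times K$ matrices and the $\eps_n$ are independent standard vectors. The noise
$(\mb v_n)$ is independent of $(\eps_n)$. Its components are independent stationary complex Gaussian
series, with covariance sequences $r_m$ and spectral densities $s_m$. The spectral density of a
stationary series $\mb x$ is the $1$-periodic function $\Sx$ such that
$\mathbb E[\mb x_{n+k}\mb x_n^*]=\int_0^1\Sx(\theta)\erm^{2\irm\pi k\theta}\drm\theta$. Thus, with
$\Hb(\nu)=\sum_{k\ge0}\Hb_k\erm^{-2\irm\pi k\nu}$,
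\[
\Sv(\nu)=\diag\big(s_1(\nu),\dots,s_M(\nu)\big),\qquad \Sy(\nu)=\Hb(\nu)\Hb(\nu)^*+\Sv(\nu).
\]

Let $B<N$ be an even integer, $L=B+1$, and $\VN=\{0,\frac1N,\dots,\frac{N-1}N\}$. For any series
$\mb x$, set
\[
\xib_{\mb x}(\nu)=\frac1{\sqrt N}\sum_{n=1}^N\mb x_n\erm^{-2\irm\pi\nu(n-1)},\qquad
\Sig_{\mb x}(\nu)=\frac1{\sqrt L}\Big[\xib_{\mb x}\big(\nu+\tfrac bN\big)\Big]_{b=-B/2,\dots,B/2}.
\]
The smoothed periodogram and the SCM are
\[
\hS(\nu)=\Sig_{\mb y}(\nu)\Sig_{\mb y}(\nu)^*,\qquad
\hC(\nu)=\diag\big(\hS(\nu)\big)^{-\frac12}\,\hS(\nu)\,\diag\big(\hS(\nu)\big)^{-\frac12}.
\]
Throughout, $K$ is fixed and $N\to\infty$ with
\begin{equation}\label{eq:regime}
M\sim N^\alpha,\quad\alpha\in(0,1),\qquad M/B\to c\in(0,1).
\end{equation}
The hypotheses on the noise and on the signal are the following.

\begin{assumption}\label{as:noise}
The noise satisfies
\[
\limsup_{M\to\infty}\max_{m\le M}\sum_{k\in\mathbb Z}(1+k^2)|r_m(k)|<\infty,\qquad
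\liminf_{M\to\infty}\min_{m\le M}\inf_\nu s_m(\nu)>0.
\]
\end{assumption}

\begin{assumption}\label{as:signal}
With $\mb h_m(\nu)$ the $m$-th row of $\Hb(\nu)$,
\[
\limsup_{M\to\infty}\sum_{k\ge0}(1+k)\|\Hb_k\|<\infty,\qquad
\lim_{M\to\infty}\max_{m\le M}\sup_\nu\|\mb h_m(\nu)\|=0.
\]
\end{assumption}

Termwise differentiation of the Fourier series shows that $s_m$, $\Hb$ and their first derivatives are
uniformly bounded. Hence there is a constant $\kappa$ such that, for all large $N$,
\begin{equation}\label{eq:kappa}
\kappa^{-1}\I\preceq\Sv\preceq\Sy\preceq\kappa\I,\qquad
\Sv,\ \Sy,\ \Hb\ \text{ are $\kappa$-Lipschitz in spectral norm.}
\end{equation}
In asymptotic statements we take $N$ large enough for \eqref{eq:kappa} and $M<L$ to hold. For random
matrices depending on $N$ and $\nu$, we write $\mb A=o(1)$ if $\max_{\nu\in\VN}\|\mb A(\nu)\|\to0$
almost surely (a.s.), and $\mb A=\mathcal O(1)$ if this maximum is a.s.\ bounded in $N$.

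\section{Wishart approximation of the SCM $\hC(\nu)$}

In this section, we first prove an exact representation of $\Sig_{\mb x}(\nu)$, and then apply it to
the noise, the signal and the SCM. Put
\[
\eta=L/N\in(0,1],\qquad\delta_N=\eta\big(1+2\log(1/\eta)\big),
\]
and note that $\delta_N\to0$ under \eqref{eq:regime}.

\begin{theorem}\label{th:identity}
Let $\mb x$ be an $M$-dimensional stationary complex Gaussian series whose spectral density is
$\ell$-Lipschitz in spectral norm, with $\ell>0$. For every $\nu$, there exist three standard
$M\times L$ matrices $\X,\X_+,\X_-$, not independent in general, such that a.s.
\begin{equation}\label{eq:identity}
\sqrt L\,\Sig_{\mb x}(\nu)=\Sx(\nu)^{\frac12}\X+\sqrt{\ell\delta_N}\;\frac{\X_++\X_-}2 .
\end{equation}
They may require an enlargement of the probability space, but not if
$\Sx(\nu)\succ\ell\delta_N\I$.
\end{theorem}

\begin{proof}
Let $\omb=\vect\big(\sqrt L\,\Sig_{\mb x}(\nu)\big)$, $\Gam=\mathbb E[\omb\omb^*]$ and
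$\Gam_0=\I_L\otimes\Sx(\nu)$.

\emph{Step 1: $\|\Gam-\Gam_0\|\le\ell\delta_N$.} Let $\mb f(t)\in\mathbb C^L$ have entries
$f_b(t)=N^{-1/2}\sum_{n=0}^{N-1}\erm^{2\irm\pi n(t-b/N)}$, $|b|\le B/2$, and let
$\mb F(t)=\mb f(t)\mb f(t)^*\succeq0$. The definition of $\Sx$ and the orthonormality of the $f_b$ give
\[
\Gam=\int_{-1/2}^{1/2}\mb F(t)\otimes\Sx(\nu+t)\drm t,\qquad
\int_{-1/2}^{1/2}\mb F(t)\drm t=\I_L .
\]
If $\eta\le|t|\le\frac12$, then $t-b/N$ is at distance at least $|t|/2$ from $\mathbb Z$, so
\[
|f_b(t)|\le\frac1{\sqrt N\,|\sin\pi(t-b/N)|}\le\frac1{\sqrt N\,|t|},\qquad
\|\mb F(t)\|=\|\mb f(t)\|^2\le\frac\eta{t^2}.
\]
Splitting the integral at $|t|=\eta$, we get
\[
\int_{-1/2}^{1/2}|t|\,\mb F(t)\drm t\preceq\Big(\eta+2\int_\eta^1\frac\eta t\drm t\Big)\I_L
=\delta_N\I_L .
\]
Now $\pm\big(\Sx(\nu+t)-\Sx(\nu)\big)\preceq\ell|t|\,\I_M$. Taking the Kronecker product with
$\mb F(t)\succeq0$ and integrating gives $\pm(\Gam-\Gam_0)\preceq\ell\delta_N\I$.

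\emph{Step 2: $\|\Gam^{1/2}-\Gam_0^{1/2}\|\le\sqrt{\ell\delta_N}$.} If $\mb z$ is a unit eigenvector of
$\Gam^{1/2}-\Gam_0^{1/2}$ with eigenvalue $\mu$, then
\[
|\mb z^*(\Gam-\Gam_0)\mb z|=|\mu|\;\mb z^*\big(\Gam^{\frac12}+\Gam_0^{\frac12}\big)\mb z
\ge|\mu|\;\big|\mb z^*\big(\Gam^{\frac12}-\Gam_0^{\frac12}\big)\mb z\big|=\mu^2 ,
\]
and the left side is at most $\ell\delta_N$ by Step 1.

\emph{Step 3: two unitaries.} By Step 2, the Hermitian matrix
$\mb R=(\Gam^{1/2}-\Gam_0^{1/2})/\sqrt{\ell\delta_N}$ has norm at most $1$. The matrices
$\mb U_\pm=\mb R\pm\irm(\I-\mb R^2)^{1/2}$ are therefore unitary, and their mean is $\mb R$. Write
$\omb=\Gam^{1/2}\mb g$ with $\mb g$ standard. If $\Gam$ is invertible, in particular if
$\Sx(\nu)\succ\ell\delta_N\I$, take $\mb g=\Gam^{-1/2}\omb$. Otherwise invert on the range of $\Gam$
and add an independent standard vector of $\ker\Gam$. Then
\[
\omb=\Gam_0^{\frac12}\mb g+\sqrt{\ell\delta_N}\;\frac{\mb U_+\mb g+\mb U_-\mb g}2 .
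\]
This is \eqref{eq:identity}, with $\vect(\X)=\mb g$ and $\vect(\X_\pm)=\mb U_\pm\mb g$.
\end{proof}

To use \eqref{eq:identity}, we need two classical facts on standard matrices.

\smallskip
\emph{Gamma variables.} If $G\sim\mathrm{Gamma}(d)$ with $d\le L$, then
$\mathbb E\,\erm^{\tau(G-d)}=\big(\erm^{-\tau}/(1-\tau)\big)^d\le\erm^{L\tau^2}$ for
$|\tau|\le\frac12$. Markov's inequality with $\tau=\pm t/2$ gives
$\mathbb P(|G-d|>tL)\le2\erm^{-t^2L/4}$ for $0<t\le1$. Suppose that for each $N$ we are given at most
$2N^2$ variables $G_i\sim\mathrm{Gamma}(d_i)$ with $d_i\le L$. Whatever their joint law, the union bound
and the Borel--Cantelli lemma give
\begin{equation}\label{eq:gamma}
\max_i\frac{|G_i-d_i|}L\asto0 .
\end{equation}

\emph{Bidiagonal form.} If $\X$ is a standard $M\times L$ matrix, there are random unitary matrices
$\mb P,\mb Q$ with $\mb P\mb e_1=\mb e_1$ such that
\begin{equation}\label{eq:bidiag}
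\mb P\X\mb Q=[\,\mb J\ \ \mb 0\,],\qquad
\mb J=\begin{pmatrix}a_1&&&\\ \tilde a_1&a_2&&\\ &\ddots&\ddots&\\ &&\tilde a_{M-1}&a_M\end{pmatrix},
\qquad
\begin{aligned}a_j^2&\sim\mathrm{Gamma}(L-j+1),\\ \tilde a_j^2&\sim\mathrm{Gamma}(M-j),\end{aligned}
\end{equation}
with $a_j,\tilde a_j\ge0$. Indeed, a right unitary factor depending only on the first row turns that row
into $(a_1,0,\dots,0)$ and leaves the other rows standard. A left unitary factor acting on rows
$2,\dots,M$, and depending only on the new first column, turns that column into
$(a_1,\tilde a_1,0,\dots,0)^T$. The remaining $(M-1)\times(L-1)$ block is still standard, and we repeat.
No left factor touches the first row.

In particular $\|\X\|\le\max_ja_j+\max_j\tilde a_j$. By \eqref{eq:gamma}, every family of standard
$M\times L$ matrices $\X(\nu)$ thus satisfies
\begin{equation}\label{eq:edge}
\limsup_{N\to\infty}\ \max_{\nu\in\VN}\frac{\|\X(\nu)\|}{\sqrt L}\le1+\sqrt c\qquad\text{a.s.}
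\end{equation}

\smallskip
Applying \eqref{eq:edge} to $\X_+$ and $\X_-$ in \eqref{eq:identity}, we obtain
\begin{equation}\label{eq:approx}
\Sig_{\mb x}(\nu)=L^{-\frac12}\,\Sx(\nu)^{\frac12}\X(\nu)+o(1).
\end{equation}
Here the series $\mb x$ may depend on both $N$ and $\nu$, provided that $\ell$ does not. The pure noise
and noise free theorems \cite[Th.~1 and 2]{RVLM20} are two instances of \eqref{eq:approx}. We record
them, although they are not used afterwards.

\begin{corollary}\label{co:parts}
Under Assumption~\ref{as:noise}, there are standard $M\times L$ matrices $\mb Z(\nu)$ such that
$\Sig_{\mb v}(\nu)=L^{-1/2}\Sv(\nu)^{1/2}\mb Z(\nu)+o(1)$. Under Assumption~\ref{as:signal},
$\Sig_{\mb u}(\nu)=\Hb(\nu)\Sig_{\eps}(\nu)+o(1)$.
\end{corollary}

\begin{proof}
For the first claim take $\mb x=\mb v$. For the second take $\mb x_n=\mb u_n-\Hb(\nu)\eps_n$, so that
$\Sig_{\mb x}(\nu)=\Sig_{\mb u}(\nu)-\Hb(\nu)\Sig_{\eps}(\nu)$. Its spectral density
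$\theta\mapsto(\Hb(\theta)-\Hb(\nu))(\Hb(\theta)-\Hb(\nu))^*$ is Lipschitz uniformly in $N$ and $\nu$,
and vanishes at $\theta=\nu$.
\end{proof}

The choice $\mb x=\mb y$ gives the main result, which is \cite[Cor.~1]{RVLM20}.

\begin{theorem}\label{th:SCM}
Let $\Xib(\nu)=\I+\Sv(\nu)^{-\frac12}\Hb(\nu)\Hb(\nu)^*\Sv(\nu)^{-\frac12}$. Under
Assumptions~\ref{as:noise} and~\ref{as:signal}, there are standard $M\times(B+1)$ matrices $\X(\nu)$,
$\nu\in\VN$, such that
\[
\max_{\nu\in\VN}\Big\|\hC(\nu)-\Xib(\nu)^{\frac12}\frac{\X(\nu)\X(\nu)^*}{B+1}\Xib(\nu)^{\frac12}\Big\|
\asto0 .
\]
\end{theorem}

\begin{proof}
We omit $\nu$. By \eqref{eq:kappa} and \eqref{eq:approx}, $\Sig_{\mb y}=\mb W+o(1)$, where
$\mb W=L^{-1/2}\Sy^{1/2}\mb Z$ and $\mb Z$ is standard. By \eqref{eq:edge}, $\mb W=\mathcal O(1)$, and so
\[
\hS=\mb W\mb W^*+o(1).
\]
The $m$-th row of $\Sy^{1/2}\mb Z$ has i.i.d.\ Gaussian entries of variance
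$(\Sy)_{mm}=s_m+\|\mb h_m\|^2$. Hence $(\mb W\mb W^*)_{mm}=(s_m+\|\mb h_m\|^2)\,G_m/L$ with
$G_m\sim\mathrm{Gamma}(L)$. By \eqref{eq:gamma} and Assumption~\ref{as:signal},
$\diag(\hS)=\Sv+o(1)$. Since $\Sv\succeq\kappa^{-1}\I$, it follows that
$\diag(\hS)^{-1/2}=\Sv^{-1/2}+o(1)$, and therefore
\[
\hC=\mb A\,\frac{\mb Z\mb Z^*}L\,\mb A^*+o(1),\qquad\mb A=\Sv^{-\frac12}\Sy^{\frac12}.
\]
Finally $\mb A\mb A^*=\Xib$, so $\Xib^{-1/2}\mb A$ is a deterministic unitary matrix. Thus
$\X=\Xib^{-1/2}\mb A\mb Z$ is standard, and $\mb A\mb Z=\Xib^{1/2}\X$.
\end{proof}

Two comments on this proof are in order. First, Theorem~\ref{th:identity} assumes no independence
between the components of $\mb x$, which is why it applies directly to $\mb y$. Second, the hypotheses
are not used in full, either here or in the next section. The weight $1+k^2$ in
Assumption~\ref{as:noise} may be lowered to $1+|k|$, and $K$ may vary with $N$. The condition
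$M\sim N^\alpha$ may be replaced by $B/N\to0$ and $B/\log N\to\infty$, which give $\delta_N\to0$ and
\eqref{eq:gamma} respectively.

\section{Application to spectral detection}

We now turn to the problem of testing $\mathcal H_0:\mb y_n=\mb v_n$ against
$\mathcal H_1:\mb y_n=\mb u_n+\mb v_n$. The test of \cite{RVLM20} is
\[
T_\epsilon=\begin{cases}1&\text{if }\max_{\nu\in\VN}\|\hC(\nu)\|>(1+\sqrt c)^2+\epsilon,\\
0&\text{otherwise.}\end{cases}
\]
Let $\gamma^{(N)}$ be the maximum of $\lambda_1(\Xib(\nu)-\I)$ over $\VN$ under $\mathcal H_1$, attained
at $\nu_N^*$. For $\gamma>\sqrt c$, let $\phi(\gamma)=(\gamma+1)(\gamma+c)/\gamma$. Assumption~3 of
\cite{RVLM20} requires the $K$ largest eigenvalues of $\Xib(\nu_N^*)-\I$ to converge. We only need this
for the first.

\begin{assumption}\label{as:spike}
The sequence $\gamma^{(N)}$ converges to some $\gamma_1>0$.
\end{assumption}

The bidiagonal form \eqref{eq:bidiag} now yields \cite[Th.~3]{RVLM20} without appeal to the theory of
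spiked models.

\begin{theorem}\label{th:test}
Suppose that Assumptions~\ref{as:noise}, \ref{as:signal} and~\ref{as:spike} hold with
$\gamma_1>\sqrt c$, and let $0<\epsilon<\phi(\gamma_1)-(1+\sqrt c)^2$. Then, with $\mathbb P_i$ the
probability under $\mathcal H_i$,
\[
\mathbb P_i\Big(\lim_{N\to\infty}T_\epsilon=i\Big)=1,\qquad i=0,1.
\]
\end{theorem}

\begin{proof}
Under $\mathcal H_0$, Theorem~\ref{th:SCM} applies with $\Hb=\mb 0$ and $\Xib=\I$. By \eqref{eq:edge},
$\limsup_N\max_{\nu\in\VN}\|\hC(\nu)\|\le(1+\sqrt c)^2$ a.s., so $T_\epsilon=0$ for all large $N$.

Under $\mathcal H_1$, it suffices to show that $\liminf_N\|\hC(\nu_N^*)\|\ge\phi(\gamma_1)$ a.s. We work
at the frequency $\nu_N^*$, where Theorem~\ref{th:SCM} gives $\|\hC\|=L^{-1}\|\X^*\Xib\X\|+o(1)$. After a
deterministic unitary change of basis, which keeps $\X$ standard, we may assume that
$\Xib\succeq\I+\gamma^{(N)}\mb e_1\mb e_1^*$. Since $\mb P\mb e_1=\mb e_1$ in \eqref{eq:bidiag}, every
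nonzero $\mb z\in\mathbb C^M$ satisfies
\[
\|\X^*\Xib\X\|\ge\big\|\mb J^*(\I+\gamma^{(N)}\mb e_1\mb e_1^*)\mb J\big\|
\ge\frac{\|\mb J\mb z\|^2+\gamma^{(N)}|(\mb J\mb z)_1|^2}{\|\mb z\|^2}.
\]
Let $q=\sqrt c/\gamma_1$, so that $0<q<1$. Fix an integer $p\ge1$ and take
$\mb z=(1,q,\dots,q^p,0,\dots,0)^T$, for which $\|\mb z\|^2\le(1-q^2)^{-1}$. By \eqref{eq:gamma}, for
$1\le j\le p$,
\[
\frac{(\mb J\mb z)_1}{\sqrt L}=\frac{a_1}{\sqrt L}\asto1,\qquad
\frac{(\mb J\mb z)_{j+1}}{\sqrt L}=\frac{\tilde a_j+q\,a_{j+1}}{\sqrt L}\,q^{j-1}
\asto(\sqrt c+q)\,q^{j-1}.
\]
Keeping only these $p+1$ coordinates of $\mb J\mb z$, we find that a.s.
\[
\liminf_{N\to\infty}\|\hC(\nu_N^*)\|\ge(1+\gamma_1)(1-q^2)+(\sqrt c+q)^2(1-q^{2p}).
\]
As $p\to\infty$, the right side tends to
\[
1+\gamma_1+c+2q\sqrt c-\gamma_1q^2=1+\gamma_1+c+\frac c{\gamma_1}=\phi(\gamma_1).\qedhere
\]
\end{proof}

In \cite[Cor.~2]{RVLM20}, the limits of individual eigenvalues of $\hC(\nu_N^*)$ are also listed, by
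combining the Wishart approximation with \cite{BS}. The proof above does not pass through that list,
and we do not rederive it.

\end{document}
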